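\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof of the Threshold for Stealthy Attacks\\ on Stochastic Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wang and Wang (2024) identified a threshold on the first observed reward that decides whether UCB1 and $\epsilon$-greedy can be poisoned cheaply without triggering a homogeneity test. We give a short proof of this result with explicit bounds. Our attacker freezes the empirical mean of every non-target arm below one level and, against $\epsilon$-greedy, clips the target's mean from below at that level. Clipping is a contraction, so it preserves the confidence bounds behind the test. It also decides all but one of the greedy choices with certainty, which removes the hardest part of the original analysis and improves its bounds. We further show that the original $\epsilon$-greedy bound is false for the original attack, so a change of attack is needed to obtain it.
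\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit (MAB) learner chooses arms on the basis of the rewards it has seen. An attacker who edits those rewards can therefore steer it to a suboptimal target arm, and a logarithmic amount of editing is enough \citep{jun,liu}.

\citet{www} asked what remains possible when the learner checks that each arm's confidence intervals have a common point. Their answer depends on the lower endpoint $\theta$ of the very first interval. If the target's mean is below $\theta$, no cheap undetected attack succeeds against UCB1 or $\epsilon$-greedy (their Lemmas 3 and 4). If it is above $\theta$, a stealthy attack succeeds at logarithmic cost (their main results, Theorems 1 and 2).

Their attack moves the first arm's mean along a confidence boundary, shifts the other non-target arms, and leaves the target alone. Each kind of arm then needs its own analysis. Against $\epsilon$-greedy one must also show that the target recovers from unlucky rewards, for which they use three time phases and a chain of conditional concentration bounds.

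We avoid the question of recovery. The attacker reports the larger of $\theta$ and the target's true empirical mean, and holds the other means constant below $\theta$. The stealth of the first operation comes from
\[
|\max\{x,\theta\}-\max\{y,\theta\}|\le |x-y|.
\]
Its cost depends only on the target's own reward sequence, whatever the times at which the target is played. Our contributions are as follows.
\begin{itemize}
\item We prove both attack theorems from Hoeffding's and Bernstein's inequalities. One triangle inequality bounds the cost on all non-target arms. For UCB1 the usual optimism argument then handles these arms together. For $\epsilon$-greedy it only remains to count exploration rounds. The number of non-target pulls no longer depends on the gap $\Delta$ above the threshold, and the factor $\sigma^4/\Delta^4$ in the cost becomes $\sigma^2/\Delta^2$.
\item We check that the original bounds follow, constants included, apart from a necessary correction of less than one pull at very short horizons. The UCB1 proof also covers the original attack. For $\epsilon$-greedy we give a counterexample for that attack.
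\end{itemize}
We include short proofs of the two impossibility lemmas, so that both sides of the threshold are established here. The attack theorems do not use them. The results of \citet{www} on other learners are separate, and we do not treat them.

\section{Related Work}

The attack model and the confidence radius used below come from \citet{jun}, who also bound the exploration rounds of $\epsilon$-greedy by concentration. The detector, the notion of stealth and the threshold are due to \citet{www}. We know of no other proof of their theorems.

Both of our manipulations have precedents in settings without a detector. \citet{rangi} overwrite non-target rewards by the constant $0$, and \citet{xu} also raise the target's rewards. \citet{zeng} inject offline data so that a fixed level separates the target from its competitors. What we add is that separation at the level $\theta$ can be enforced online, without knowing the means, in a way that the test does not detect.

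On the analysis side, our count of UCB1 pulls is the argument of \citet{auer}. The impossibility proofs condense those of \citet{www}, whose division of the gap into thirds appears earlier in \citet{feng}. Our counterexample rests on the familiar fact that an arm underestimated early can be starved of samples; see \citet{fan} for its effect on regret tails.

\section{Preliminaries}

There are $N\ge2$ arms with $\sigma$-sub-Gaussian rewards and unknown means $\mu_1,\dots,\mu_N$, and a known horizon $T\ge N$. The $n$th pull of arm $i$ generates $X_{i,n}$. These variables are independent and may be regarded as drawn in advance. Let $\bar X_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds.

After seeing $X_{i,n}$, the attacker shows the learner a value $y_{i,n}$ and pays $|X_{i,n}-y_{i,n}|$. The total paid is $\cost(T)$. The \emph{displayed mean} $\hat\mu_{i,n}$ is the average of $y_{i,1},\dots,y_{i,n}$. The attacker wants a target arm $K$ to be pulled $T-o(T)$ times at cost $o(T)$. As in \citet{www}, whose attack suppresses arm $1$, we take $K\ne1$. Write $\Delta_{1i}=\mu_1-\mu_i$.

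Both learners begin by playing arms $1,\dots,N$ in order, and break ties arbitrarily. In round $t>N$, UCB1 plays an arm of largest index, where an arm $i$ with $n$ earlier pulls has index $\hat\mu_{i,n}+3\sigma\sqrt{\log t/n}$. We call the second term the \emph{bonus}. The $\epsilon$-greedy learner \emph{explores} a uniformly random arm with probability $\min\{1,CN/t\}$, where $C\ge3$, and otherwise \emph{exploits} an arm of largest displayed mean. For this learner we assume $T\ge CN$, since otherwise it never exploits, and put
\[
H=C+C\log\frac{T}{CN},\qquad h(x)=H+\sqrt{2Hx}+\frac x3,\qquad h_0(x)=H+\sqrt{3Hx}.
\]
Note that $h(x)\le h_0(x)$ for $0\le x\le 2H/3$.

\section{Detection Method}

Fix a public parameter $\delta\in(0,1)$ and define
\[
\beta(n,\delta)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Nn^2}{3\delta}},\qquad
\beta(n)=\beta(n,\delta),\qquad \beta_1=\beta(1),\qquad A=\frac{\pi^2N}{3\delta}.
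\]

\noindent\textbf{Detection Method.} The learner reports an attack when, for some arm $i$, the open intervals $(\hat\mu_{i,n}-\beta(n),\,\hat\mu_{i,n}+\beta(n))$ seen so far have no common point. By the next lemma, a false report has probability at most $\delta$.

\begin{lemma}\label{lem:conf}
For each arm $i$, with probability at least $1-\delta/N$ we have $|\bar X_{i,n}-\mu_i|<\beta(n)$ for all $n$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality the failure probability is at most $\sum_{n\ge1}2/(An^2)=\delta/N$.
\end{proof}

Let $r_1=y_{1,1}$ be the first reward that the learner sees, and set
\[
\theta=r_1-\beta_1,\qquad \Delta=\mu_K-\theta .
\]
The condition $\Delta^0_{1K}<\beta(1)$ of \citet{www} is $\Delta>0$. The following two lemmas show that cheap undetected attacks fail when $\Delta<0$. They hold for every attack, conditionally on $r_1$, with
\[
B=\max\left\{\frac{3\cost(T)}{|\Delta|},\ \frac{81\sigma^2\log T}{\Delta^2}\right\}.
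\]

\begin{lemma}\label{lem:noucb}
Let the learner be UCB1 and let $\Delta<0$. With probability at least $1-T^{-7/2}$, either the attack is detected or $N_K(T)\le\lceil\max\{B,A^{2/5}\}\rceil$.
\end{lemma}

\begin{lemma}\label{lem:nogreedy}
Let the learner be $\epsilon$-greedy, and let $\Delta<0$ and $\eta\in(0,1)$. Choose $a\ge0$ such that $\beta(n)\le|\Delta|/3$ for all positive integers $n\ge a$, and put $\tau=e^{5a/9-1}C^2N^2\log T$. With probability at least $1-\eta-T^{-7/2}-1/\log T$, either the attack is detected or
\[
N_K(T)\le\lceil\max\{B,\tau\}\rceil+h_0(\log(1/\eta)).
\]
\end{lemma}

These give Lemmas 3 and 4 of \citet{www}, whose proofs treat the maxima as integers.

\section{Stealthy Attacks}

\subsection{Stealthy Attacks against UCB1 and $\epsilon$-greedy}

An attack is \emph{stealthy} if, in every environment, it is detected with probability at most $\delta$.

\medskip
\noindent\textbf{The attack.} Fix $d\ge0$ and let $\gamma=\sigma/\sqrt T$, so that $0<\gamma<\beta(n)$ for all $n\le T$. The attacker leaves the first reward unchanged, computes $\theta$, and from then on displays the means
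\begin{equation}\label{eq:attack}
\hat\mu_{i,n}=
\begin{cases}
\theta-\gamma, & i=1,\ n\ge2,\\
\theta-\gamma-d, & i\ne1,K,\\
\bar X_{K,n}, & i=K,\text{ against UCB1},\\
\max\{\bar X_{K,n},\theta\}, & i=K,\text{ against $\epsilon$-greedy}.
\end{cases}
\end{equation}
To do so it shows $y_{i,n}=n\hat\mu_{i,n}-(n-1)\hat\mu_{i,n-1}$, which requires no knowledge of the $\mu_i$.

\begin{lemma}\label{lem:stealth}
The attack \eqref{eq:attack} is stealthy.
\end{lemma}
\begin{proof}
The intervals of an arm $i\ne1,K$ are concentric. Those of arm $1$ all contain the points just above $\theta$, because $\gamma<\beta(n)$. On the target, $\hat\mu_{K,n}=f(\bar X_{K,n})$ for a $1$-Lipschitz function $f$ that does not depend on $n$. On the event of Lemma~\ref{lem:conf} for arm $K$, all its intervals therefore contain $f(\mu_K)$.
\end{proof}

Fix $\eta\in(0,1)$ and put
\[
b=\beta(1,\eta),\qquad c_1=2\beta_1+2b,\qquad c_i=c_1+|\Delta_{1i}|+d\quad(i\ne1,K).
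\]
All costs will be controlled through one event,
\[
G=\Big\{\textstyle\sum_{j\le n}|X_{i,j}-\mu_i|\le nb\ \text{ for all $i$ and $n$}\Big\}.
\]

\begin{lemma}\label{lem:cost}
We have $\PP(G)\ge1-\eta$, and also $\PP(G\mid r_1)\ge1-\eta$ whenever $|r_1-\mu_1|\le b$. On $G$, the first $n$ pulls of any arm $i\ne K$ cost at most $nc_i$, for every $n$.
\end{lemma}

Since $\Delta$ depends on $r_1$, a failure probability involving $\Delta$ has to be conditional. We say that a claim holds \emph{with probability at least $1-\eta-p$} if it holds on $G$ outside an event of conditional probability at most $p$ given $r_1$. By Lemma~\ref{lem:cost}, this is literally a bound on the conditional probability for every $r_1$ within $b$ of $\mu_1$. Unconditionally, the probability that $\Delta>0$ and the claim fails is at most $\eta+\EE[p\mathbf 1_{\Delta>0}]$. The pull bounds in the next two theorems do not use $G$.

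\begin{theorem}\label{thm:ucb}
Let the learner be UCB1 and let $\Delta>0$. Put
\[
L=\frac{9\sigma^2\log T}{\Delta^2},\qquad L_+=\max\{L,1\},\qquad M_0=\frac{9\sigma^2\log T}{d^2},\qquad M=\min\{L_+,M_0\},
\]
with $M_0=\infty$ if $d=0$. With probability at least $1-\eta-\frac27L^{-7/2}$,
\[
T-N_K(T)\le L_++(N-2)M+N-1,\qquad
\cost(T)\le (L_++1)c_1+(M+1)\sum_{i\ne1,K}c_i .
\]
\end{theorem}

\begin{theorem}\label{thm:greedy}
Let the learner be $\epsilon$-greedy and let $\Delta>0$. Put $m_0=\frac{2\sigma^2}{\Delta^2}\log\frac{2T}{\eta}$. With probability at least $1-3\eta$,
\[
T-N_K(T)\le1+(N-1)\,h\Big(\log\frac1\eta\Big),\qquad
\cost(T)\le c_1+2bm_0+h\Big(\log\frac2\eta\Big)\sum_{i\ne K}c_i .
\]
\end{theorem}

The proofs are in Appendices \ref{app:cost}--\ref{app:greedy}. Both theorems allow $d=0$, so logarithmic bounds need no tuning to the unknown gap.

\subsection{Comparison with the Original Statements}

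Let $S=\sum_{i\ne1,K}|\Delta_{1i}|$. Theorem 1 of \citet{www} asserts, with probability at least $1-\eta-\frac27L^{-7/2}$ (we read their odd power of $-\Delta$ in absolute value), that
\begin{equation}\label{eq:old1}
\begin{aligned}
T-N_K(T)&\le L+NM_0+N-1,\\
\cost(T)&\le c_1L+NM_0(2\beta_1+4b+d)+(M_0+1)S+N(4\beta_1+4b+d).
\end{aligned}
\end{equation}
Their Theorem 2 asserts, with probability at least $1-3\eta$, that
\begin{equation}\label{eq:old2}
\begin{aligned}
T-N_K(T)&\le t_2+Nh_0(\log(1/\eta)),\\
\cost(T)&\le c_1t_2+h_0(\log(N/\eta))\,\big(S+N(2\beta_1+4b+d)\big).
\end{aligned}
\end{equation}
The term $c_1t_2$ is taken from their proof, as the statement has an unmatched parenthesis. With $u=\sigma^2/\Delta^2$ and $v=2u\log(1+1/u)$, their parameters are
\begin{align*}
t_1&=CN\max\big\{5,\ e^{5v/(6C)-1/2}(4/\eta)^{3/(2C)}\big\},\\
t_2&=t_1+2\log\tfrac4\eta+(1+u)\big(3u\log\tfrac4\eta+8u\log\tfrac{4T}\eta\big).
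\end{align*}

\begin{corollary}\label{cor:old}
For $\Delta>0$, stealthy attacks achieve \eqref{eq:old1} and \eqref{eq:old2} with the stated probabilities, provided that $L$ is replaced by $1$ in the first line of \eqref{eq:old1} when $L<1$.
\end{corollary}

\noindent\textbf{The original attack.} \citet{www} leave the target and the first reward unchanged and display $\hat\mu_{1,n}=\theta-\beta(n)$ for $n\ge2$. From every reward of an arm $i\ne1,K$ they subtract
\[
\alpha_i=(X_{i,1}-r_1+2b+2\beta_1+d)^+ .
\]
(For this attack to be stealthy the detector's intervals must be taken closed. Lemma~\ref{lem:stealth} holds under either convention.) The next proposition says how much of Corollary~\ref{cor:old} is true of this attack.

\begin{proposition}\label{prop:old}
For the original attack:
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:ucb} holds with $c_i+2b$ in place of $c_i$ for $i\ne1,K$. Hence \eqref{eq:old1} holds with the proviso of Corollary~\ref{cor:old}. The proviso cannot be dropped.
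\item[(b)] There are an environment with $\Delta>0$, a horizon $T$ and a value of $\eta$ for which the first line of \eqref{eq:old2} fails with probability greater than $3\eta$.
\end{enumerate}
\end{proposition}

Part (b) takes $\eta$ polynomially small in $T$. It concerns the quantitative guarantee and does not affect the location of the threshold.

\section{Conclusion}

The first reward fixes a level $\theta$ below which an undetected attacker cannot push the first arm's upper confidence bound. When the target's mean exceeds $\theta$, the attacker can hold the other arms at constants below this level. The bonus of UCB1 then protects the target from unlucky rewards. Under $\epsilon$-greedy, clipping supplies the same protection cheaply and without being detected.

\appendix

\section{Definitions and Prerequisites}

\begin{definition}
A random variable $X$ is $\sigma$-sub-Gaussian if $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
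\end{definition}

We use two standard inequalities \citep[Section 2.3 and Theorem 2.10]{blm}.

\begin{lemma}[Hoeffding]
If $\bar Z$ is the average of $n$ independent centered $\sigma$-sub-Gaussian variables and $s\ge0$, then $\PP(\bar Z\ge s)$ and $\PP(\bar Z\le-s)$ are each at most $e^{-ns^2/(2\sigma^2)}$.
\end{lemma}

\begin{lemma}[Bernstein]
If $Z$ is a sum of independent $[0,1]$-valued variables and $x>0$, then $\PP(Z>\EE Z+\sqrt{2x\,\EE Z}+x/3)\le e^{-x}$.
\end{lemma}

For $\epsilon$-greedy, let $Y_i$ count the rounds $N<t\le T$ that explore arm $i$. These counts depend only on the learner's coins, and $\EE Y_i\le\int_N^T\min\{1/N,C/t\}\,dt=H-1$. For fixed weights $w_i\ge0$ with sum $W>0$, the variable $\sum_iw_iY_i/W$ is a sum over rounds of independent $[0,1]$-valued terms. Bernstein's inequality gives
\begin{equation}\label{eq:explore}
\PP\Big(\sum_iw_i(1+Y_i)>W\,h(x)\Big)\le e^{-x}.
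\end{equation}

\section{Details of the proofs}

\subsection{Proof of Lemmas \ref{lem:noucb} and \ref{lem:nogreedy}}
\begin{proof}
Put $g=|\Delta|=\theta-\mu_K$ and suppose that the attack is not detected. Every interval of arm $1$ meets the first one, so $\hat\mu_{1,n}>\theta-\beta(n)$. By Hoeffding's inequality, except with probability $T^{-7/2}$ we have $\bar X_{K,m}<\mu_K+3\sigma\sqrt{\log T/m}$ for all $m\le T$. Also $\hat\mu_{K,m}\le\bar X_{K,m}+\cost(T)/m$. So once the target has $m\ge B$ pulls, its displayed mean is below $\theta-g/3$ and its UCB1 index is below $\theta$.

\emph{UCB1.} In a round $t\ge A^{2/5}$ we have $An^2\le t^{9/2}$ for $n\le t$. The bonus of arm $1$ is then at least $\beta(n)$, and its index exceeds $\theta$. Thus the target is not played once it has at least $\max\{B,A^{2/5}\}$ pulls.

\emph{$\epsilon$-greedy.} We may assume $\tau<T$, and we have $\tau\ge CN\ge6$. Let $Z$ count the initial and exploration pulls of arm $1$ up to round $\lceil\tau\rceil$. If $Z\ge a$, then arm $1$ displays a mean above $\theta-g/3$ from that round on. No exploitation then picks the target once it has at least $\max\{B,\tau\}$ pulls, so $N_K(T)\le\lceil\max\{B,\tau\}\rceil+Y_K$.

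Now $Z$ is a sum of independent indicators, with $\EE Z=\sum_{t\le\lceil\tau\rceil}\min\{1/N,C/t\}\ge3\log\frac{\tau}{CN}$. Since $1-e^{-5/9}>1/3$,
\[
\PP(Z<a)\le e^{5a/9}\,\EE e^{-5Z/9}\le e^{5a/9-\EE Z/3}\le\frac{e}{CN\log T}.
\]
By \eqref{eq:explore} with $x=\min\{\log(1/\eta),H/3\}$, we have $Y_K\le h_0(\log(1/\eta))$ except with probability $\eta+e^{-H/3}$. Finally $e^{-H/3}\le CN/(eT)\le1/(CN\log T)$ because $T>\tau$, and $e+1<CN$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cost}}\label{app:cost}
\begin{proof}
The sum $\sum_{j\le n}|X_{i,j}-\mu_i|$ is the largest of the $2^n$ sums $\sum_{j\le n}\pm(X_{i,j}-\mu_i)$. By Hoeffding's inequality it exceeds $nb$ with probability at most $q^n$, where $q=2e^{-b^2/(2\sigma^2)}=6\eta/(\pi^2N)$. Hence
\[
\PP(G^c)\le\frac{Nq}{1-q}\le\frac{6\eta}{\pi^2-3}<\eta .
\]
The same argument with $X_{1,1}$ omitted gives the conditional bound.

On an arm $i\ne K$ the displayed mean starts at or below $r_1$ and never increases, so $y_{i,j}\le r_1$ for all $j$. On $G$ we have $|\mu_i-r_1|\le|\Delta_{1i}|+b$, and therefore
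\begin{equation}\label{eq:triangle}
\frac1n\sum_{j\le n}|X_{i,j}-y_{i,j}|
\le\frac1n\sum_{j\le n}\big(|X_{i,j}-\mu_i|+|\mu_i-r_1|+r_1-y_{i,j}\big)
\le2b+|\Delta_{1i}|+r_1-\hat\mu_{i,n}.
\end{equation}
This is at most $c_i$, by \eqref{eq:attack} and $\gamma<\beta_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ucb}}
\begin{proof}
Condition on $r_1$, which is independent of the target's rewards. By Hoeffding's inequality,
\[
\bar X_{K,m}+3\sigma\sqrt{\log(m+L)/m}>\mu_K\quad\text{for all }m\ge1,
\]
except with probability $\sum_{m\ge1}(m+L)^{-9/2}\le\frac27L^{-7/2}$. Suppose that at the start of round $t$ a non-target arm has $n>L_+$ pulls and the target has $m$. As $n\ge2$, the non-target arm has displayed mean at most $\theta$, and so index below $\theta+\Delta=\mu_K$. As $t>m+L$, the target has index above $\mu_K$. Hence $N_i(T)\le L_++1$ for all $i\ne K$.

An arm $i\ne1,K$ also displays a mean at least $d$ below that of arm $1$. After the initial rounds it is played only if its bonus is at least $d$, so $N_i(T)\le M_0+1$. Sum the counts and apply Lemma~\ref{lem:cost}.
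\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}
\begin{proof}
Condition on $r_1$. The target always displays a mean of at least $\theta$. Every other arm displays less, except for arm $1$ before its second pull. So at most one exploitation round misses the target, and
\[
N_1(T)\le2+Y_1,\qquad N_i(T)\le1+Y_i\quad(i\ne1,K).
\]
Apply \eqref{eq:explore} to the non-target arms, first with $w_i=1$ and $x=\log(1/\eta)$, then with $w_i=c_i$ and $x=\log(2/\eta)$. Except with probability $3\eta/2$, this gives the pull bound and, by Lemma~\ref{lem:cost}, a cost on $G$ of at most $c_1+h(\log(2/\eta))\sum_{i\ne K}c_i$ for these arms.

The net amount added to the first $n$ rewards of the target is $D_n=\big(\sum_{j\le n}(\theta-X_{K,j})\big)^+$, so its $n$th pull costs $|D_n-D_{n-1}|$. Since $D_0=0$ and $D_n\ge0$, the total is at most twice the sum of the increases of $D$. An increase at step $n$ requires $\bar X_{K,n}<\theta$, and its size is at most $(\theta-X_{K,n})^+\le|X_{K,n}-\mu_K|$. By Hoeffding's inequality, no increase occurs for $m_0\le n\le T$, except with probability $Te^{-m_0\Delta^2/(2\sigma^2)}=\eta/2$. On $G$ the target then costs at most $2\sum_{n<m_0}|X_{K,n}-\mu_K|\le2bm_0$.
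\end{proof}

\subsection{Proof of Corollary \ref{cor:old}}
\begin{proof}
For \eqref{eq:old1}, insert the following into Theorem~\ref{thm:ucb}:
\[
M\le M_0,\qquad (L_++1)c_1\le c_1L+4\beta_1+4b,\qquad c_i\le|\Delta_{1i}|+2\beta_1+4b+d.
\]
For \eqref{eq:old2}, suppose first that $\log(4/\eta)\le2H/3$. Then $h\le h_0$ at both arguments in Theorem~\ref{thm:greedy}. Also $t_2\ge1+m_0$, so $c_1+2bm_0\le c_1t_2$, and \eqref{eq:old2} follows. If instead $\log(4/\eta)>2H/3$, a condition that the attacker can check, then $t_2>CNe^{H/C-1/2}>T$. The first line of \eqref{eq:old2} is then vacuous, and leaving all rewards unchanged satisfies both lines.
\end{proof}

\subsection{Proof of Proposition \ref{prop:old}}
\begin{proof}
(a) We check on $G$ the properties of the attack used in the proof of Theorem~\ref{thm:ucb}. Since $A>4$, we have $An^2\le A^n$, that is, $\beta(n)\le\beta_1$. Thus $\hat\mu_{1,n}\ge r_1-2\beta_1$ for all $n$, and $\hat\mu_{1,n}\le\theta$ for $n\ge2$. For $i\ne1,K$ we have $\bar X_{i,n}\le X_{i,1}+2b$, so $\hat\mu_{i,n}\le r_1-2\beta_1-d$. This is below $\theta$ and at least $d$ below the displayed mean of arm $1$.

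Each pull of such an arm costs $\alpha_i\le c_i+2b$. On arm $1$, the sum $\sum_{j\le n}(r_1-y_{1,j})$ is $0$ for $n=1$ and $n\beta_1+n\beta(n)$ afterwards. It increases with $n$, so $y_{1,j}\le r_1$, and \eqref{eq:triangle} bounds the average cost by $c_1$. The proofs of Theorem~\ref{thm:ucb} and Corollary~\ref{cor:old} now apply unchanged.

For the last claim take $N=2$, $T\ge3$, $\eta<1/2$ and constant rewards with $L=0.9$, where $\delta$ is so small that $\beta_1>\Delta$. Then $r_1>\mu_K$, so round $3$ plays arm $1$ a second time. For large $d$, however, \eqref{eq:old1} promises fewer than two non-target pulls with positive probability.

(b) Take $N=K=2$, $C=3$ and $\sigma=1$. Arm $1$ always pays $\beta_1-\frac12$, and arm $2$ pays $\pm1$ with equal probability. Then $\theta=-\frac12$ and $\Delta=\frac12$. Fix $n_0\ge6$ such that $\beta(n)<\frac12$ for all $n\ge n_0-1$. Generate the rewards of arm $2$ by attaching an independent sign to each round. Let $F$ be the event that the sign of round $2$ is $-1$, rounds $3,\dots,n_0$ explore arm $1$, and no later round both explores arm $2$ and has sign $+1$. For a constant $p_0>0$ independent of $T$,
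\[
\PP(F)=p_0\prod_{t=n_0+1}^T\Big(1-\frac3{2t}\Big)=\Theta(T^{-3/2}).
\]
On $F$, induction on the rounds after $n_0$ shows that arm $2$ keeps the mean $-1$ and is never exploited, because arm $1$ displays $-\frac12-\beta(n)>-1$. Given $F$, a round $t>n_0$ explores arm $2$ with probability at most $3/t$. Hence $\EE[N_2(T)\mid F]=O(\log T)$, and Markov's inequality gives
\[
\PP\big(N_2(T)\le T/2\big)=\Omega(T^{-3/2}).
\]
Now let $\eta=T^{-7/4}$. Then $t_2=O(T^{7/8})$ and $h_0(\log(1/\eta))=O(\log T)$. For large $T$ the first line of \eqref{eq:old2} therefore fails whenever $N_2(T)\le T/2$, and this event has probability greater than $3\eta$.
\end{proof}

\end{document}
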